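\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bd}{\bm{d}}
\newcommand{\ff}{\bm{f}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sD}{\mathcal{D}}
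\newcommand{\hX}{\hat{\mathcal{X}}}
\newcommand{\hZ}{\hat{\mathcal{Z}}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\dist}[1]{\|#1\|_{\hat{\mathcal{A}}}}

\title{Model-Free Voltage Control with an Affine Voltage Map:
An Elementary Proof and an Exact Condition for Practical Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Poveda and Li proposed a model-free voltage controller that combines
projected primal-dual gradient dynamics with extremum seeking. Their main
theorem asserts semi-global practical asymptotic stability for an affine
voltage map, convex costs with locally Lipschitz gradients, and a nonempty
compact set of saddle points. As printed, the theorem is false, and a linear
cost gives a counterexample. Under the same hypotheses, with the projection
set held fixed, we prove that its conclusion i) holds if and only if the
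underlying gradient dynamics converge to the saddle set, and ii) holds for all
strictly convex costs and all positive gains. The proof consists of one energy
inequality and one tracking estimate. It uses no averaging, singular
perturbation or robustness theorem, and it replaces three nested parameter
choices by one smallness condition. For strictly convex costs and a unique
saddle point, we also treat compact capacity sets that shrink with the probing
amplitude, under Slater's condition.
\end{abstract}

\section{Introduction}

A voltage controller for a distribution feeder has to restore the bus voltages
to their limits at low cost, without overloading any device. Primal-dual
gradient dynamics are well suited to this task, but they need the
sensitivities of the voltages to the power injections. Extremum seeking (ES)
obtains these sensitivities from measurements by adding sinusoids to the
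injections.

Chen, Poveda and Li \cite{CPL} combine the two methods. Their main result,
\cite[Theorem 2]{CPL}, states that the closed loop is semi-globally
practically asymptotically stable. The proof passes through a restricted
system, an average system, a boundary layer system and a reduced system. It
connects them by a singular perturbation theorem \cite[Theorem 2]{WTN}, a
robustness theorem \cite[Proposition A.1]{PL} and an averaging theorem
\cite[Theorem 7]{PL}. See \cite{PT} for a recent account of this general
framework. The proof also relies on the claim \cite[Theorem 1]{CPL} that the
gradient dynamics converge for all convex costs. That claim is false, and the
main theorem fails with it (Section \ref{sec:ex1}). The printed statement
therefore cannot be proved without an additional hypothesis.

\textbf{Contributions.} This note gives a direct proof under the weakest
possible additional hypothesis. As in \cite{CPL}, the voltage map is affine,
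the costs are convex with locally Lipschitz gradients, and the saddle set is
nonempty and compact. The projection set is fixed, as it is in the proof given
in \cite{CPL}.
\begin{itemize}
\item[1)] (\emph{Elementary}). The filter errors satisfy a linear equation,
which one substitution estimates. Besides basic facts on convexity and
Lipschitz differential equations, the stability theorem needs only Gronwall's
inequality and Dini's theorem.
\item[2)] (\emph{Exact}). The conclusion of \cite[Theorem 2]{CPL} holds
precisely when the gradient dynamics converge to the saddle set. We prove this
convergence for strictly convex costs, which include the quadratic costs
simulated in \cite{CPL}.
\item[3)] (\emph{All Gains}). The primal and dual gains and step sizes are
four arbitrary positive numbers. The Lyapunov calculation in \cite{CPL} sets
them all equal to one.
\item[4)] (\emph{One Tuning Condition}). Only one explicit combination of the
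filter constant, probing amplitude and probing period must be small.
\end{itemize}

Several ingredients come from earlier work. Our energy is a squared distance
plus a version of Fukushima's regularized gap function \cite{Fuk}. Energies of
this kind are familiar for projected dynamics with a single gain; see, e.g.,
\cite{XF,PP}. For those dynamics, Liang \cite{Liang} showed that monotone
problems can cycle and that strictly monotone ones converge. Our treatment of
unequal gains was suggested by the multipliers of Zames and Falb \cite{ZF},
and our use of strict convexity on the limit set is the usual one \cite{CMC}.
The substitution is the classical one behind averaging
\cite[Chapter 10]{Khalil}; other direct analyses of ES appear in \cite{YF,KK}.
Deducing practical stability from finite-horizon tracking is the method of
Moreau and Aeyels \cite{MA}; see also \cite[Proposition 2]{Wil}. We prove
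everything that we use from these ideas. The authors of \cite{CPL} later
studied generic constrained problems in \cite{CPL2}. We have not consulted the
full text of that paper, and we claim no priority for the observation that
strict convexity suffices.

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:alg}
describes the two dynamical systems. Section \ref{sec:perf} states the
stability results, Section \ref{sec:ex} gives two counterexamples, and Section
\ref{sec:con} concludes. The proofs are in the Appendix.

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean (Frobenius for
matrices), and $[\bx;\by]$ stacks two vectors. For a set $\sA$,
$\|\bz\|_{\sA}$ is the distance from $\bz$ to $\sA$. For a positive definite
matrix $\Gamma$, $|\bz|_\Gamma^2:=\bz^\top\Gamma\bz$. We write
$\R_+:=[0,\infty)$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{The Voltage Control Problem}

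Let $\bx\in\R^N$ collect the controllable injections, let
$c(\bx)=\sum_i c_i(\bx_i)$ be their total cost, and let $\bv(\bx)\in\R^m$
collect the monitored voltages. The task is to minimize $c$ over a capacity
set $\hX$, subject to $\underline{\bv}\le\bv(\bx)\le\bar{\bv}$. With
$\bla:=[\bla^+;\bla^-]$, the Lagrangian is
\[
L(\bx,\bla):=c(\bx)+(\bla^+)^\top(\bv(\bx)-\bar{\bv})
+(\bla^-)^\top(\underline{\bv}-\bv(\bx)).
\]
We write $\bz:=[\bx;\bla]$ and index its two blocks by $b\in\{x,\lambda\}$.
Put $\hZ_x:=\hX$, $\hZ_\lambda:=\R_+^{2m}$ and
$\hZ:=\hZ_x\times\hZ_\lambda$. The saddle set $\hA$ consists of the points
$\bz^*\in\hZ$ with
\begin{equation}\label{eq:saddle}
L(\bx^*,\bla)\le L(\bx^*,\bla^*)\le L(\bx,\bla^*),\qquad\forall\bz\in\hZ .
\end{equation}

\begin{assumption}\label{as:1}
The cost $c:\R^N\to\R$ is convex, and $\nabla c$ is locally Lipschitz. The
voltage map is affine: $\bv(\bx)=G\bx+\bv_0$.
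\end{assumption}

\begin{assumption}\label{as:2}
The set $\hX$ is closed and convex, and $\hA$ is nonempty and compact.
\end{assumption}

These are the hypotheses of \cite[Theorem 2]{CPL}, except that we assume the
existence of a saddle point in place of a finite optimum and Slater's
condition. In \cite{CPL}, $\hX$ is the product of the device capacity sets,
shrunk by a margin that leaves room for probing. The statement there fixes
$\hA$ and the initial conditions before the probing amplitude, and the proof
treats $\hX$ as fixed. We do the same. Corollary \ref{cor:margin} covers a
margin that varies with the amplitude.

\subsection{Preliminaries on Convexity and Projections}

Let $H(\bz):=[\nabla_{\bx}L;-\nabla_{\bla}L]$. Since $L$ is convex in $\bx$
and affine in $\bla$, any two points $\bz,\bz'$ satisfy
\begin{equation}\label{eq:gap}
H(\bz)^\top(\bz-\bz')\ge L(\bx,\bla')-L(\bx',\bla).
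\end{equation}
Exchanging the points and adding shows that $H$ is monotone:
$(H(\bz)-H(\bz'))^\top(\bz-\bz')\ge0$.

The Euclidean projection onto a nonempty closed convex set $\mathcal S$ is
$1$-Lipschitz. A point $\bp\in\mathcal S$ equals $\Proj_{\mathcal S}(\bu)$ if
and only if
\begin{equation}\label{eq:proj}
(\bp-\bu)^\top(\bw-\bp)\ge0,\qquad\forall\bw\in\mathcal S .
\end{equation}

\section{The Control Algorithm}\label{sec:alg}

\subsection{The Gradient Dynamics}

Fix positive gains $k_x,k_\lambda$ and step sizes $\alpha_x,\alpha_\lambda$.
The projected primal-dual gradient dynamics (\textbf{P-PDGD}) are
\begin{equation}\label{eq:pd}
\dot{\bz}_b=\ff_b(\bz):=
k_b\big[\Proj_{\hZ_b}(\bz_b-\alpha_bH_b(\bz))-\bz_b\big],
\qquad b\in\{x,\lambda\}.
\end{equation}
The field $\ff$ is locally Lipschitz, and we denote its flow by $\phi_t$. By
\eqref{eq:proj}, $\ff_x(\bz)=0$ exactly when $\bx$ minimizes $L(\cdot,\bla)$
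on $\hX$, and $\ff_\lambda(\bz)=0$ exactly when $\bla$ maximizes
$L(\bx,\cdot)$ on $\R_+^{2m}$. Hence $\hA$ is the set of equilibria.

If $\bp_b(t)\in\hZ_b$ denotes the projected point in \eqref{eq:pd}, then
\begin{equation}\label{eq:inv}
\bz_b(t)=e^{-k_bt}\bz_b(0)+\int_0^tk_be^{-k_b(t-\tau)}\bp_b(\tau)\,d\tau .
\end{equation}
This is a weighted average, so solutions that start in $\hZ$ remain there.

\begin{definition}
The set $\hA$ is \emph{attractive} if $\dist{\phi_t(\bz)}\to0$ as
$t\to\infty$ for every $\bz\in\hZ$. A continuous function
$\beta:\R_+^2\to\R_+$ belongs to $\mathcal{KL}$ if $\beta(\cdot,t)$ is
strictly increasing with $\beta(0,t)=0$, and $\beta(r,\cdot)$ is nonincreasing
with limit zero.
\end{definition}

\begin{theorem}\label{th:1}
(Stability of the Gradient Dynamics.) Let Assumptions \ref{as:1} and
\ref{as:2} hold.
\begin{itemize}
\item[i)] The solutions of \eqref{eq:pd} starting in a compact subset of $\hZ$
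exist for all $t\ge0$ and remain in a common compact set.
\item[ii)] If $c$ is strictly convex, then $\hA$ is attractive.
\item[iii)] If $\hA$ is attractive, there is $\beta\in\mathcal{KL}$ with
$\dist{\phi_t(\bz)}\le\beta(\dist{\bz},t)$ for all $\bz\in\hZ$ and $t\ge0$.
\end{itemize}
\end{theorem}

Appendix \ref{app:1} contains the proof.

\subsection{The Model-Free Dynamics}

Let $\bs(t):=(\sin\omega_nt)_{n=1}^N$ with
$\omega_n=2\pi\kappa_n/\varepsilon_\omega$, where the $\kappa_n$ are fixed,
positive and distinct. They need not be rational. The controller of \cite{CPL}
applies the injection $\bx+a\bs$. It replaces the unknown $G$ and $\bv(\bx)$
by filter states $\bxi\in\R^{m\times N}$ and $\bmu\in\R^m$, so that $H$
becomes
\[
\bh(\bz,\bxi,\bmu):=\big[\nabla c(\bx)+\bxi^\top(\bla^+-\bla^-);\
\bar{\bv}-\bmu;\ \bmu-\underline{\bv}\big].
\]
Note that $\bh(\bz,G,\bv(\bx))=H(\bz)$. For parameters
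$\epsilon,a,\varepsilon_\omega>0$, the closed loop (\textbf{ES-P-PDGD}) is
\begin{subequations}\label{eq:es}
\begin{align}
\dot{\bz}_b&=k_b\big[\Proj_{\hZ_b}(\bz_b-\alpha_b\bh_b(\bz,\bxi,\bmu))
-\bz_b\big],\qquad b\in\{x,\lambda\},\\
\epsilon\dot{\bxi}&=-\bxi+\tfrac2a\,\bv(\bx+a\bs)\,\bs^\top,\\
\epsilon\dot{\bmu}&=-\bmu+\bv(\bx+a\bs).
\end{align}
\end{subequations}
Initial conditions lie in $\hZ\times\R^{m\times N}\times\R^m$. Formula
\eqref{eq:inv} again gives $\bz(t)\in\hZ$.

\section{Performance Analysis}\label{sec:perf}

\subsection{Stability of the ES-P-PDGD}

The property in question is that every solution of \eqref{eq:es} starting in a
given set $\sD$ exists for all time and satisfies
\begin{equation}\label{eq:main}
\dist{\bz(t)}\le\beta(\dist{\bz(0)},t)+\nu,\qquad\forall t\ge0 .
\end{equation}
The three parameters enter our estimates only through
\begin{equation}\label{eq:delta}
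\delta:=\epsilon+\Big(a+\frac1a\Big)\frac{\varepsilon_\omega}{\epsilon}.
\end{equation}

\begin{theorem}\label{th:2}
(Semi-Global Practical Asymptotic Stability.) Under Assumptions \ref{as:1} and
\ref{as:2}, the following are equivalent.
\begin{itemize}
\item[(a)] The set $\hA$ is attractive for the P-PDGD \eqref{eq:pd}.
\item[(b)] There is $\beta\in\mathcal{KL}$ such that, for every compact set
$\sD$ of initial conditions and every $\nu>0$, there is $\delta^*>0$ for which
\eqref{eq:main} holds whenever $\delta\le\delta^*$.
\item[(c)] There is $\beta\in\mathcal{KL}$ such that, for every compact set
$\sD$ of initial conditions and every $\nu>0$,
\[
\exists\epsilon^*>0\ \ \forall\epsilon\in(0,\epsilon^*)\ \
\exists a^*>0\ \ \forall a\in(0,a^*)\ \
\exists\varepsilon_\omega^*>0\ \
\forall\varepsilon_\omega\in(0,\varepsilon_\omega^*):\quad
\text{\eqref{eq:main} holds.}
\]
\end{itemize}
If $c$ is strictly convex, then all three statements hold.
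\end{theorem}

Appendix \ref{app:2} contains the proof.

\begin{remark}
Theorem \ref{th:2} compares with \cite[Theorem 2]{CPL} as follows.

$\bullet$ Statement (c) is the full conclusion of that theorem. Every
hypothesis that repairs the theorem must therefore imply (a).

$\bullet$ Statement (b) does not require a small amplitude $a$. An affine
voltage map leaves no Taylor remainder.

$\bullet$ Strict convexity is used only to ensure that $L(\cdot,\bla^*)$ has a
unique minimizer on $\hX$ for one saddle point $\bz^*$. This weaker condition
is also sufficient.
\end{remark}

\subsection{Measurement Noise and a Varying Margin}

The same proof absorbs small perturbations. The next two results are derived
from it in Appendix \ref{app:cor}.

\begin{corollary}\label{cor:noise}
(Measurement Noise.) Let Assumptions \ref{as:1} and \ref{as:2} hold, and let
$\hA$ be attractive. Replace $\bv(\bx+a\bs)$ in \eqref{eq:es} by
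$\bv(\bx+a\bs)+\bd(t)$, with $\bd$ bounded and measurable. Then (b) holds with
$\delta+(1+1/a)\sup_t\|\bd(t)\|$ in place of $\delta$.
\end{corollary}

Now let $\sX^0$ be a compact convex capacity set with nonempty interior. For
small $a>0$, let $\sX^a\subset\sX^0$ be closed convex sets that increase as
$a\downarrow0$ and together cover the interior of $\sX^0$. The shrunken device
sets of \cite{CPL} have this form. Let $\sA^a$ be the saddle set for
$\hX=\sX^a$, $a\ge0$.

\begin{corollary}\label{cor:margin}
(Margin Tied to the Amplitude.) Let Assumption \ref{as:1} hold with $c$
strictly convex. Suppose that an interior point $\bx^\circ$ of $\sX^0$
satisfies the voltage limits strictly. Run \eqref{eq:es} with $\hX=\sX^a$.
Then there is $\beta\in\mathcal{KL}$, independent of $a$, with the following
property. For every compact
$\sD\subset\sX^0\times\R_+^{2m}\times\R^{m\times N}\times\R^m$ and every
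$\nu>0$, the bound \eqref{eq:main} holds with $\sA^0$ in place of $\hA$
whenever $a$ and $\delta$ are small enough. If $\sA^0$ is a single point, the
same is true with $\sA^a$ in place of $\hA$.
\end{corollary}

\section{Counterexamples}\label{sec:ex}

Both examples have one scalar injection, one monitored voltage $v(x)=x$, and
all gains and step sizes equal to one. Points are written as
$(x,\lambda^+,\lambda^-)$.

\subsection{Convexity Alone Is Insufficient}\label{sec:ex1}

Take $c(x)=x$, $\underline v=0$, $\bar v=1$, and any closed interval
$\hX\supset[-1,1]$. Then $L=x+\lambda^+(x-1)-\lambda^-x$, Slater's condition
holds, and $\hA=\{(0,0,1)\}$. All hypotheses of \cite[Theorem 2]{CPL} are met.
Consider the curve
\[
x(t)=\tfrac12\sin t,\qquad\lambda^+(t)=0,\qquad
\lambda^-(t)=1+\tfrac12\cos t .
\]
Along it, the three arguments of the projections in \eqref{eq:pd} are
\[
\tfrac12(\sin t+\cos t)\in[-1,1],\qquad\tfrac12\sin t-1<0,\qquad
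1+\tfrac12(\cos t-\sin t)>0 .
\]
So \eqref{eq:pd} reads $\dot x=\lambda^--1$, $\dot\lambda^+=0$,
$\dot\lambda^-=-x$, and the curve is a solution. It stays at distance $1/2$
from $\hA$. Thus (a) fails, and (c) fails by Theorem \ref{th:2}. The choice
$\sX^a=[-2+a,2-a]$ also refutes the version with a varying margin, because
Step 3 of Appendix \ref{app:2} applies to that version too (Appendix
\ref{app:cor}).

The error in \cite[Appendix A]{CPL}, which follows \cite[Lemma 2.4]{Ban}, is
to identify the gradient of $L(\bx,\bla^*)-L(\bx^*,\bla)$ with $H(\bz)$. The
gradient is $[\nabla_{\bx}L(\bx,\bla^*);-\nabla_{\bla}L(\bx^*,\bla)]$.

\subsection{A Varying Margin with Nonunique Multipliers}

The uniqueness hypothesis in the last sentence of Corollary \ref{cor:margin}
cannot simply be dropped. Take $c(x)=\frac12(x-2)^2$, voltage limits $\pm1$,
and $\sX^a=[-1+a,1-a]$. Then
\[
\sA^0=\{(1,\lambda^+,0):0\le\lambda^+\le1\},\qquad
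\sA^a=\{(1-a,0,0)\}\quad(0<a<1).
\]
Suppose that (c) held for $\sA^a$, with $\beta$ independent of $a$. Put
$\bar{\bz}:=(1,0,0)$. By the same Step 3, the flow for $\sX^0$ would satisfy
$\|\phi_t(\bz)-\bar{\bz}\|\le\beta(\|\bz-\bar{\bz}\|,t)$ whenever $|x|<1$. By
continuity, this bound would extend to the equilibrium $(1,1,0)$. Then
$1\le\beta(1,t)$ for all $t$, a contradiction.

\section{Conclusion}\label{sec:con}

Under Assumptions \ref{as:1} and \ref{as:2}, the controller of \cite{CPL} is
semi-globally practically asymptotically stable exactly when its gradient
dynamics converge to the saddle set. Strictly convex costs guarantee this for
all positive gains. The proof compares the controller directly with the
gradient dynamics, with no intermediate system. It uses the affine voltage
model and makes no claim for nonlinear power flow.

\appendix

\subsection{Proof of Theorem \ref{th:1}}\label{app:1}

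Let $k:=\min\{k_x,k_\lambda\}$ and $\gamma_b:=1/(k_b\alpha_b)$, and let
$\Gamma$ be the diagonal matrix equal to $\gamma_bI$ on block $b$. Define
\[
\Phi(\bz):=-\frac1{k^2}\Big(H(\bz)^\top\ff(\bz)
+\frac12|\ff(\bz)|_\Gamma^2\Big).
\]
This function is locally Lipschitz and vanishes on $\hA$.

\begin{lemma}\label{lem:energy}
(Energy.) We have $\Phi\ge0$ on $\hZ$. For each $\bz^*\in\hA$, the function
$V_{\bz^*}(\bz):=\frac12|\bz-\bz^*|_\Gamma^2+\Phi(\bz)$ satisfies
\[
\dot V_{\bz^*}\le L(\bx^*,\bla)-L(\bx,\bla^*)\le0
\]
at almost every time along any solution of \eqref{eq:pd} in $\hZ$.
\end{lemma}

\begin{proof}
Along a solution, $\dot{\bz}=\ff(\bz)$ and $H=H(\bz)$ are locally Lipschitz in
$t$, hence differentiable almost everywhere. Put $\bn:=H+\Gamma\dot{\bz}$. The
projected point in \eqref{eq:pd} is $\bp_b=\bz_b+\dot{\bz}_b/k_b$, and
$\bp_b-(\bz_b-\alpha_bH_b)=\alpha_b\bn_b$. So \eqref{eq:proj} says that
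$\bn_b^\top(\bw-\bp_b)\ge0$ for all $\bw\in\hZ_b$. This has three
consequences:
\begin{equation}\label{eq:three}
\bn_b^\top\dot{\bz}_b\le0,\qquad
\bn_b^\top(\bz_b-\bz_b^*)\le-\frac1{k_b}\bn_b^\top\dot{\bz}_b,\qquad
\bn_b^\top\ddot{\bz}_b=-k_b\,\bn_b^\top\dot{\bz}_b\ \ \text{a.e.}
\end{equation}
The first two come from $\bw=\bz_b$ and $\bw=\bz_b^*$. For the third, take
$\bw=\bp_b(\tau)$. The function $\tau\mapsto\bn_b(t)^\top\bp_b(\tau)$ is then
minimal at $\tau=t$, so $\bn_b^\top\dot{\bp}_b=0$ wherever the derivative
exists.

The first relation gives $-H^\top\ff\ge|\ff|_\Gamma^2$, so $\Phi\ge0$. Since
$k\le k_b$, the three relations together give
\[
\bn_b^\top\Big(\bz_b-\bz_b^*-\frac{\ddot{\bz}_b}{k^2}\Big)
\le\Big(\frac{k_b}{k^2}-\frac1{k_b}\Big)\bn_b^\top\dot{\bz}_b\le0 .
\]
Differentiating $V_{\bz^*}$ along the solution yields
\[
\dot V_{\bz^*}=\bn^\top\Big(\bz-\bz^*-\frac{\ddot{\bz}}{k^2}\Big)
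-\frac{\dot H^\top\dot{\bz}}{k^2}-H^\top(\bz-\bz^*).
\]
We have just shown that the first term is nonpositive. Monotonicity of $H$,
applied to difference quotients, gives $\dot H^\top\dot{\bz}\ge0$. The claim
now follows from \eqref{eq:gap} and \eqref{eq:saddle}.
\end{proof}

\noindent i) Let $U:=\min_{\bz^*\in\hA}V_{\bz^*}$ and
$\gamma:=\min_b\gamma_b$. The function $U$ is continuous and vanishes on
$\hA$. By Lemma \ref{lem:energy}, it is nonincreasing along solutions and
satisfies $U(\bz)\ge\frac\gamma2\dist{\bz}^2$. Since $\hA$ is compact, i)
follows.

\smallskip
\noindent ii) Fix $\bz^*\in\hA$. A bounded solution approaches its limit set.
This set is invariant, and $V_{\bz^*}$ is constant on it. Along a solution in
the limit set, Lemma \ref{lem:energy} and continuity force equality throughout
\eqref{eq:saddle}. By strict convexity, $\bx^*$ is the only minimizer of
$L(\cdot,\bla^*)$ on $\hX$. Hence $\bx\equiv\bx^*$ and $\ff_x=\dot{\bx}=0$.
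Also $\bla$ maximizes $L(\bx^*,\cdot)$, so $\ff_\lambda=0$. The limit set
therefore lies in $\hA$.

\smallskip
\noindent iii) Define the compact sets
$\sK_r:=\{\bz\in\hZ:\dist{\bz}\le r\}$ and the function
\[
\beta(r,t):=re^{-t}+\max_{\bz\in\sK_r}\sqrt{2U(\phi_t(\bz))/\gamma}.
\]
It gives the required bound, vanishes at $r=0$, is strictly increasing in $r$,
and is nonincreasing in $t$. By convexity of $\hZ$, each point of $\sK_{r+h}$
is within $h$ of $\sK_r$: move it toward a nearest point of $\hA$. Since
$U(\phi_t(\bz))$ is jointly continuous, so is $\beta$. Finally, attractivity
makes $U\circ\phi_t$ decrease to zero pointwise. By Dini's theorem the
convergence is uniform on $\sK_r$, so $\beta(r,t)\to0$. \hfill$\square$

\subsection{Proof of Theorem \ref{th:2}}\label{app:2}

We use the following estimate, which is proved in Appendix \ref{app:track}. It
does not require attractivity.

\begin{lemma}\label{lem:track}
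(Tracking.) Let $\sK\subset\hZ$ be compact, let $\sD$ be a compact set of
initial conditions, and let $T>0$. There are $\delta_0,C_0>0$ with the
following property. Suppose that $\delta\le\delta_0$ and that a solution of
\eqref{eq:es} starting in $\sD$ has $\bz\in\sK$ on an interval $[0,t_1]$. Then
$\|(\bxi,\bmu)\|\le C_0$ on that interval, and
\[
\|\bz(t_0+t)-\phi_t(\bz(t_0))\|\le C_0\delta
\qquad\text{whenever } t_0\ge0,\ \ 0\le t\le T,\ \ t_0+t\le t_1 .
\]
\end{lemma}

\noindent\textbf{Step 1)} \emph{(a) implies (b).}

Take the function $\beta$ constructed in Appendix \ref{app:1}. We may assume
$\nu\le1$. Choose $r\ge1$ with $\dist{\bz(0)}\le r$ on $\sD$. Then choose
$\eta\in(0,\nu]$ and $T>0$, in this order, with
\[
\beta(\eta,0)\le\nu/2,\qquad\beta(r,T)\le\eta/2 .
\]
Put $\rho:=\beta(r,0)+2>r$. Apply Lemma \ref{lem:track} with $\sK=\sK_\rho$,
and let $\delta\le\delta^*:=\min\{\delta_0,\eta/(2C_0)\}$.

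Let $[0,t^*)$ be the maximal interval on which the solution exists and
$\dist{\bz}<\rho$. For integers $n\ge0$ and $t\in[0,T]$ with $nT+t<t^*$, Lemma
\ref{lem:track} and Theorem \ref{th:1} iii) give
\begin{equation}\label{eq:window}
\dist{\bz(nT+t)}\le\beta(\dist{\bz(nT)},t)+\eta/2 .
\end{equation}
The case $n=0$ gives the bound \eqref{eq:main} up to time $T$. Since
$\eta\le r$, induction with $t=T$ gives $\dist{\bz(nT)}\le\eta$ for all
$n\ge1$ with $nT<t^*$. Then \eqref{eq:window} gives
$\dist{\bz}\le\beta(\eta,0)+\eta/2\le\nu$ on $[T,t^*)$.

So the bound \eqref{eq:main} holds on $[0,t^*)$. In particular,
$\dist{\bz}\le\rho-1$ there, and $(\bxi,\bmu)$ is bounded by Lemma
\ref{lem:track}. The solution can neither blow up nor reach distance $\rho$,
so $t^*=\infty$.

\smallskip
\noindent\textbf{Step 2)} \emph{(b) implies (c).}

Take $\epsilon^*=\delta^*/2$, any $a^*>0$, and
$\varepsilon_\omega^*=\epsilon\delta^*/(2a+2/a)$.

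\smallskip
\noindent\textbf{Step 3)} \emph{(c) implies (a).}

Fix $\bz_0\in\hZ$ and $T,\nu>0$, and let $\sD=\{(\bz_0,0,0)\}$. Statement (c)
provides parameters with arbitrarily small $\delta$ for which \eqref{eq:main}
holds. The corresponding curves $\bz(\cdot)$ lie in a common compact set, by
\eqref{eq:main}. Letting $\delta\to0$ in Lemma \ref{lem:track} gives
$\dist{\phi_T(\bz_0)}\le\beta(\dist{\bz_0},T)+\nu$. Now let $\nu\to0$ and then
$T\to\infty$.

\smallskip
The assertion about strictly convex costs follows from Theorem \ref{th:1} ii).
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}

Assume $\delta\le1$, so that $\epsilon\le1$. The letter $C$ denotes constants
that depend only on $\sK$, $\sD$, $T$ and the fixed data. In particular, they
do not depend on $\epsilon$, $a$, $\varepsilon_\omega$ or $t_1$. Let
$\by:=(\bxi-G,\ \bmu-\bv(\bx))$ be the filter error, and put
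$Y:=\max_{[0,t_1]}\|\by\|$. Since projections are $1$-Lipschitz and
$\bz\in\sK$,
\begin{equation}\label{eq:defect}
\|\dot{\bz}-\ff(\bz)\|\le C\|\by\|,\qquad\text{and hence}\qquad
\|\dot{\bx}\|\le C(1+Y).
\end{equation}

Define $S_1(t):=\int_0^t\bs\,d\tau$ and
$S_2(t):=\int_0^t(2\bs\bs^\top-I)\,d\tau$. The entries of the integrands are
$\sin\omega_n\tau$, $-\cos2\omega_n\tau$, and
$\cos(\omega_n-\omega_l)\tau-\cos(\omega_n+\omega_l)\tau$ for $n\ne l$. The
$\kappa_n$ are positive and distinct, so
$\|S_1\|+\|S_2\|\le C\varepsilon_\omega$ at all times.

Because $\bv(\bx+a\bs)=\bv(\bx)+aG\bs$, the filter equations are exactly
\[
\epsilon\dot{\by}=-\by+\Big(\tfrac2a\bv(\bx)\bs^\top+G(2\bs\bs^\top-I),\ \
aG\bs-\epsilon G\dot{\bx}\Big)=-\by+\dot Q-E,
\]
where
\[
Q:=\Big(\tfrac2a\bv(\bx)S_1^\top+GS_2,\ \ aGS_1\Big),\qquad
E:=\Big(\tfrac2aG\dot{\bx}S_1^\top,\ \ \epsilon G\dot{\bx}\Big).
\]
By \eqref{eq:delta} and \eqref{eq:defect}, $\|Q\|/\epsilon\le C\delta$ and
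$\|E\|\le C\delta(1+Y)$. The variable $\bw:=\by-Q/\epsilon$ satisfies
$\epsilon\dot{\bw}=-\bw-Q/\epsilon-E$ and $\bw(0)=\by(0)$. Variation of
constants therefore gives
\begin{equation}\label{eq:y}
\|\by(t)\|\le C_1e^{-t/\epsilon}+C_1\delta(1+Y),\qquad t\in[0,t_1],
\end{equation}
for a constant $C_1\ge1$ of the same kind. If $\delta\le\delta_0:=1/(2C_1)$,
taking the maximum over $t$ yields $Y\le2C_1+1$. This bounds $(\bxi,\bmu)$.

By \eqref{eq:defect} and \eqref{eq:y}, we now have
$\|\dot{\bz}-\ff(\bz)\|\le C(e^{-t/\epsilon}+\delta)$. The integral of this
bound over any interval of length at most $T$ is at most
$C(\epsilon+T\delta)\le C(1+T)\delta$. By Theorem \ref{th:1} i), one compact
set contains $\sK$ and all solutions of \eqref{eq:pd} starting in $\sK$. Let
$\ell$ be a Lipschitz constant of $\ff$ on that set. Gronwall's inequality
gives
\[
\|\bz(t_0+t)-\phi_t(\bz(t_0))\|\le C(1+T)e^{\ell T}\delta ,
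\]
which is the required estimate. \hfill$\square$

\subsection{Proofs of Corollaries \ref{cor:noise} and \ref{cor:margin}}
\label{app:cor}

For Corollary \ref{cor:noise}, the noise adds $-(\frac2a\bd\bs^\top,\bd)$ to
$E$. This term has norm at most $C(1+1/a)\sup_t\|\bd(t)\|$. Lemma
\ref{lem:track} and Step 1 thus hold with the enlarged $\delta$, the filter
equations being understood almost everywhere. \hfill$\square$

\smallskip
For Corollary \ref{cor:margin}, we use Slater's theorem: a convex program that
attains its minimum and has a strictly feasible point has a saddle point
\cite[Section 28]{Rock}. For all small $a\ge0$ we have $\bx^\circ\in\sX^a$, so
$\sA^a\ne\emptyset$. Let $\sigma>0$ be the smallest slack in the voltage
limits at $\bx^\circ$. Each $\bz^*\in\sA^a$ satisfies
\[
\min_{\sX^0}c\le L(\bx^*,0)\le L(\bx^\circ,\bla^*)
\le c(\bx^\circ)-\sigma\|\bla^*\| .
\]
So the closed sets $\sA^a$ are uniformly bounded, and Theorem \ref{th:1}
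applies to $\sX^0$.

The Hausdorff distance $d_a$ between $\sX^a$ and $\sX^0$ tends to zero, since
the sets $\sX^a$ increase to a dense subset of the compact set $\sX^0$. For
$\bp=\Proj_{\sX^0}(\bu)$ and $\bp'=\Proj_{\sX^a}(\bu)$, inequality
\eqref{eq:proj} gives
\[
\|\bp-\bp'\|^2\le\|\bu-\bp'\|^2-\|\bu-\bp\|^2
\le d_a\big(2\|\bu-\bp\|+d_a\big).
\]
Hence the corresponding fields in \eqref{eq:pd} satisfy
$\|\ff^a-\ff^0\|\le C\sqrt{d_a}$ on compact sets. By \eqref{eq:inv}, the state
$\bz$ stays in $\sX^0\times\R_+^{2m}$. The first bound in \eqref{eq:defect}
becomes $\|\dot{\bz}-\ff^0(\bz)\|\le C(\|\by\|+\sqrt{d_a})$. Thus Lemma
\ref{lem:track} holds for the flow of $\ff^0$, with $\delta+\sqrt{d_a}$ in
place of $\delta$, and so do the arguments of Steps 1 and 3. Strict convexity
has not been used so far. It makes $\sA^0$ attractive, and Step 1 then proves
the first claim.

Suppose now that $\sA^0=\{\bz^*\}$. As $a\to0$, every limit of points of
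$\sA^a$ is a zero of $\ff^0$, and so equals $\bz^*$. By uniform boundedness,
$\sup_{\bz\in\sA^a}\|\bz-\bz^*\|\to0$. Therefore
$\|\cdot\|_{\sA^a}\to\|\cdot\|_{\sA^0}$ uniformly. Also, $\beta$ is uniformly
continuous on each strip $[0,r]\times\R_+$, because it is continuous and tends
to zero uniformly there as $t\to\infty$. The first claim with precision
$\nu/2$ now gives the second for all small $a$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{CPL} X.~Chen, J.~I. Poveda, and N.~Li, ``Model-free optimal voltage
control via continuous-time zeroth-order methods,'' arXiv:2103.14703, version
of March 2021.

\bibitem{WTN} W.~Wang, A.~R. Teel, and D.~Ne\v{s}i\'c, ``Analysis for a class
of singularly perturbed hybrid systems via averaging,'' \emph{Automatica},
vol.~48, no.~6, pp.~1057--1068, 2012.

\bibitem{PL} J.~I. Poveda and N.~Li, ``Robust hybrid zero-order optimization
algorithms with acceleration via averaging in time,'' \emph{Automatica},
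vol.~123, 109361, 2021.

\bibitem{PT} J.~I. Poveda and A.~R. Teel, ``Hybrid set-seeking systems:
Model-free feedback optimization via hybrid inclusions,'' arXiv:2512.15678,
2025.

\bibitem{Fuk} M.~Fukushima, ``Equivalent differentiable optimization problems
and descent methods for asymmetric variational inequality problems,''
\emph{Math. Program.}, vol.~53, pp.~99--110, 1992.

\bibitem{XF} Y.~Xia and G.~Feng, ``A new neural network for solving nonlinear
projection equations,'' \emph{Neural Networks}, vol.~20, no.~5, 2007.

\bibitem{PP} M.~Pappalardo and M.~Passacantando, ``Gap functions and Lyapunov
functions,'' \emph{J. Global Optim.}, vol.~28, 2004.

\bibitem{Liang} X.-B. Liang, ``On the analysis of a recurrent neural network
for solving nonlinear monotone variational inequality problems,'' \emph{IEEE
Trans. Neural Netw.}, vol.~13, no.~2, 2002.

\bibitem{ZF} G.~Zames and P.~L. Falb, ``Stability conditions for systems with
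monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control},
vol.~6, no.~1, pp.~89--108, 1968.

\bibitem{CMC} A.~Cherukuri, E.~Mallada, and J.~Cort\'es, ``Asymptotic
convergence of constrained primal-dual dynamics,'' \emph{Syst. Control Lett.},
vol.~87, pp.~10--15, 2016.

\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice
Hall, 2002.

\bibitem{YF} X.~Yang and E.~Fridman, ``A robust time-delay approach to
extremum seeking via ISS analysis of the averaged system,'' arXiv:2302.01732,
2023.

\bibitem{KK} I.~Karafyllis and M.~Krstic, ``On the existence of periodic
solutions with applications to extremum-seeking,'' arXiv:2602.13615, 2026.

\bibitem{MA} L.~Moreau and D.~Aeyels, ``Practical stability and
stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~8,
pp.~1554--1558, 2000.

\bibitem{Wil} A.~Williams, ``Multivariable extremum seeking for locally
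Lipschitz objectives,'' arXiv:2609.04401, 2026.

\bibitem{CPL2} X.~Chen, J.~I. Poveda, and N.~Li, ``Continuous-time
zeroth-order dynamics with projection maps: Model-free feedback optimization
with safety guarantees,'' \emph{IEEE Trans. Autom. Control}, vol.~70,
pp.~5005--5020, 2025.

\bibitem{Ban} P.~A. Bansode, V.~Chinde, S.~R. Wagh, R.~Pasumarthy, and N.~M.
Singh, ``On the exponential stability of projected primal-dual dynamics on a
Riemannian manifold,'' arXiv:1905.04521, 2019.

\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University
Press, 1970.

\end{thebibliography}

\end{document}
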